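# ROOT-N INFERENCE IN HIGH-DIMENSIONAL CORRELATED RANDOM EFFECTS PROBIT MODELS: THE EXACT SPARSITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how large a Mundlak–Chamberlain device may be before root-$N$ inference becomes impossible in Chamberlain's panel probit model. There are $N$ individuals, a fixed number $T\ge2$ of periods and $p$ time varying regressors. The device has effective sparsity $s$, where weak sparsity is allowed. When the slope vector is sufficiently sparse and $p$ is large, the minimax rate for a slope is
$$N^{-1/2}+(s\log p/N)^{2^{T-1}}.$$
The familiar limit $\sqrt N$ on $s\log p$ is thus replaced by $N^{1-2^{-T}}$. Below this threshold we construct uniformly valid confidence intervals of length $N^{-1/2}$. They need no knowledge of $s$ and no sparsity of an inverse covariance matrix. Above it no estimator is uniformly root-$N$ consistent. Coefficients of time invariant regressors remain subject to the $\sqrt N$ limit for every $T$. A polynomial time version of our estimator reaches $N^{1-1/(2^T-1)}$, and we prove a matching lower bound for low-degree polynomials.

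Keywords: Panel probit, correlated random effects, Mundlak–Chamberlain, Lasso, weak sparsity, higher-order orthogonality, minimax rates, uniform inference.

JEL-codes: C13, C23, C25, C55.

## 1. INTRODUCTION

We consider the correlated random effects probit model of Chamberlain (1980, 1984),
$$y_{i,t}=1\{v_{i,t}'\beta^*+w_i'\theta^*+c_i^*+\epsilon_{i,t}\ge0\},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
$$c_i^*=\alpha^*+\sum_{t=1}^Tv_{i,t}'\phi_t^*+a_i.\tag{2}$$
Here $v_{i,t}\in\mathbb R^p$ varies over time, $w_i$ does not, and $\epsilon_{i,t}$ and $a_i$ are normal. Equation (2), which generalizes Mundlak (1978), is the Mundlak–Chamberlain device.

Kock (2016) pointed out that (2) is high-dimensional even for moderate $p$ and analyzed the linear version of (1) by the Lasso. His estimator is consistent when the $\ell_1$-norm of the coefficients in (2) is almost as large as $\sqrt N$. His confidence bands need more: $s$ non-zero coefficients with $s\log p=o(\sqrt N)$, and sparse rows of the inverse Gram matrix. He leaves non-linear models as an open problem.

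For the slopes $\beta^*$, the size of the device matters most in such models. In a linear model $c_i^*$ can be differenced out, and in a logit it can be conditioned out. In the two-period probit with unrestricted $c_i^*$, however, the information for $\beta^*$ is zero (Chamberlain, 2010). Somewhere between random effects and fixed effects, root-$N$ inference must therefore break down. Cross-sectional theory suggests that this happens when $s\log p$ reaches $\sqrt N$ (Cai and Guo, 2017).

We show that it happens much later, at a point fixed by the number $2^T$ of response patterns. The table lists the exponent $q$ in the resulting thresholds $s\log p\asymp N^q$.

| | $T=2$ | $T=3$ | $T=5$ | general $T$ |
|---|---|---|---|---|
| Slopes, exact threshold | 3/4 | 7/8 | 31/32 | $1-2^{-T}$ |
| Slopes, reached in polynomial time | 2/3 | 6/7 | 30/31 | $1-1/(2^T-1)$ |
| Time invariant coefficients, at most | 1/2 | 1/2 | 1/2 | 1/2 |

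Our contributions are the following.

1. We give an iterated Lasso for $\beta^*$ in which the estimation error of the device enters only to the power $2^T-1$ (Theorem 1).
2. We raise this power to $2^T$ for individual slopes and obtain uniformly valid confidence bands, also under weak sparsity (Theorem 2).
3. We prove that no estimator improves on the power $2^T$, which gives the minimax rate up to constants (Theorem 3 and Corollary 1).
4. We prove that low-degree polynomial tests do not improve on the power $2^T-1$ (Theorem 4).

**1.1. Related literature.** Belloni et al. (2016) study high-dimensional linear panels with fixed effects. Newey (1994) and Chen et al. (2017) study binary panels in which the individual effect depends nonparametrically on a fixed number of regressors.

In cross sections the rate $N^{-1/2}+s\log p/N$ cannot be improved in general; see Cai and Guo (2017) and, for binary outcomes, Cai et al. (2023). It has been improved under knowledge of, or sparsity conditions on, the dependence among the regressors. See Javanmard and Montanari (2018), Mackey et al. (2018), Bellec and Zhang (2022), Bradic et al. (2022) and Chetverikov et al. (2026). Our gain comes from the repeated outcomes instead.

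The closest work is Bonhomme et al. (2024). Building on Small and McLeish (1989), Waterman and Lindsay (1996) and Mackey et al. (2018), they construct moment functions in likelihood models that are orthogonal to a chosen order. They show that sample splitting then raises the nuisance error to the corresponding power. They also note that in binary panels the underlying basis has rank at most $2^T-1$. Our moment function is, up to scale, their projected score of order $2^T-2$, and we claim no novelty for it.

To our knowledge the following are new: the proof that this function is informative in the probit for every $T$, the gain of a further order after orthogonalization is exhausted, and the matching lower bounds.

Our weights adapt the balancing idea of Javanmard and Montanari (2014), Athey et al. (2018) and Hirshberg and Wager (2021). Our lower bounds combine the hidden sparse direction of Cai and Guo (2017) and Verzelen and Gassiat (2018) with the hidden non-Gaussian component of Diakonikolas et al. (2017, 2022). Xie and Huang (2026) give low-degree bounds for linear functionals in linear regression.

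Section 2 states the assumptions and introduces the moment function. Section 3 contains the oracle bound, Section 4 the confidence bands and Section 5 the lower bounds. Section 6 concludes, and the appendix contains the proofs.

## 2. SETUP AND NOTATION

**2.1. Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$-, $\ell_1$- and $\ell_\infty$-norms, and $\|\cdot\|_0$ for the number of non-zero entries. The $j$th unit vector is $e_j$, and $\iota\in\mathbb R^T$ is a vector of ones. The standard normal cdf is $\Phi$, and $\Phi_2(\cdot,\cdot;\rho)$ is the bivariate one with correlation $\rho$.

We take $\dim(w_i)\le p$ and collect the time constant part of the index in
$$z_i=(1,w_i',v_{i,1}',\dots,v_{i,T}')',\qquad \phi^*=(\alpha^*,\theta^{*\prime},\phi_1^{*\prime},\dots,\phi_T^{*\prime})'.$$
Then $y_{i,t}=1\{v_{i,t}'\beta^*+z_i'\phi^*+a_i+\epsilon_{i,t}\ge0\}$. Let $x_i=(v_{i,1,1},\dots,v_{i,T,1})'$ be the history of the first time varying regressor and let $\tilde z_i$ be the rest of $z_i$. The index $i$ is often dropped.

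Fix $T\ge2$, $L\ge2$ and $\kappa\in(0,1)$, and put $\tilde p=p\vee N$. The integers $p$ and $1\le s_1\le s$ may depend on $N$, subject to $s\log\tilde p\le N^{1-\kappa}$. Define
$$r=2^T-1,\qquad\lambda=\sqrt{\log\tilde p/N},\qquad\eta_1=\sqrt{s_1}\,\lambda,\qquad\eta=\sqrt s\,\lambda .$$
Positive constants $c,C$ depend only on $T,L,\kappa$ and the tuning choices below. They may change from line to line.

**2.2. Assumptions.** Let $\mathcal P$ be the class of distributions satisfying the following.

- **A1.** Individuals are i.i.d. Given $z_i$, the variables $a_i,\epsilon_{i,1},\dots,\epsilon_{i,T}$ are independent, with $a_i\sim N(0,\tau^*)$ and $\epsilon_{i,t}\sim N(0,1)$.
- **A2.** For every unit vector $h$, $E\exp\{(z'h)^2/L^2\}\le2$ and $E(z'h)^2\ge1/L$.
- **A3.** a) Given $\tilde z$, the vector $x$ has a density $\pi(x\mid\tilde z)$. There is a cube $Q\subset[-L,L]^T$ of side $1/L$ on which $\pi\ge1/L$.
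  b) $|\beta_1^*|\ge1/L$ and $|\beta_1^*+\sum_t\phi_{t,1}^*|\ge1/L$.
- **A4.** $\|\beta^*\|\vee\|\phi^*\|\le L$, $\ 1/L\le\tau^*\le L$, $\ \|\beta^*\|_0\le s_1$ and $\sum_k\min(|\phi_k^*|/\lambda,1)\le s$.

A3 asks for one continuous regressor whose within and between coefficients are non-zero. Its support may be bounded, and $Q$ and $\pi$ are unknown. The other regressors may be discrete, and their coefficients may be arbitrarily close to zero.

The last condition in A4 is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014). It holds if $\|\phi^*\|_0\le s$. It also holds under Kock's weak sparsity condition $\|\phi^*\|_1\le R$ whenever $s\ge R/\lambda$.

Asymptotic statements are made as $N\to\infty$ along *every* sequence of distributions in $\mathcal P$ and every sequence of coordinates $j$. They are therefore uniform. "With high probability" (whp) means with probability tending to one.

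**2.3. A moment function using all response patterns.** For $u\in\mathbb R^T$, let $F(u,\tau)\in\mathbb R^{r+1}$ have entries
$$F_y(u,\tau)=\int\prod_{t=1}^T\Phi\big((2y_t-1)(u_t+\sqrt\tau\,a)\big)\,d\Phi(a),\qquad y\in\{0,1\}^T.$$
Write $\partial_t=\partial/\partial u_t$. Then $D=\sum_t\partial_t$ differentiates with respect to the individual effect. The function $F$ is real analytic in $u$, satisfies $\partial_\tau F=\frac12D^2F$, and has bounded derivatives of every order.

Define the cofactor vector $\psi(u,\tau)\in\mathbb R^{r+1}$ by
$$\psi'g=\det(F,DF,\dots,D^{r-1}F,g)\quad\text{for all }g\in\mathbb R^{r+1},$$
and put
$$A=\psi'D^rF,\qquad B_t=\psi'\partial_tF.$$
These functions are bounded, and
$$\psi'D^kF=0\quad(0\le k<r),\qquad\sum_tB_t=0.\tag{3}$$

Thus an error $f$ in the individual effect changes the mean of $\psi_{y_i}$ only by about $Af^r/r!$. The $B_t$ measure its sensitivity to the slopes. Where $A\ne0$, no non-zero function of $y$ is orthogonal to a higher order. The next lemma shows that the signal can nevertheless be separated from the remaining bias.

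**Lemma 1.** *Fix $\tau>0$. The functions*
$$\sum_tu_tB_t,\qquad B_1,\dots,B_{T-1},\qquad A\cdot u_1^{k_1}\cdots u_T^{k_T}\quad(k_1,\dots,k_T\ge0)$$
*are linearly independent on every non-empty open subset of $\mathbb R^T$. In particular $A\not\equiv0$.*

## 3. AN ORACLE BOUND

Split the individuals into folds $0,1,\dots,r$ of size $n=\lfloor N/2^T\rfloor$. We write $\mathbb E_n$ for the average over the fold in use. Let $\mu=C_0\lambda$, where $C_0$ is a sufficiently large constant depending on $T$ and $L$.

*Step 0.* Put $\bar z_t=(v_t',z')'$ and $\gamma^*=(\beta^{*\prime},\phi^{*\prime})'/\sqrt{1+\tau^*}$, so that $P(y_t=1\mid z)=\Phi(\bar z_t'\gamma^*)$. On fold 0 compute the pooled probit Lasso
$$\hat\gamma\in\arg\min_\gamma\ -\mathbb E_n\sum_t\log\Phi\big((2y_t-1)\bar z_t'\gamma\big)+\mu\|\gamma\|_1 .$$
For $m\in\mathbb R^2$ let $k_t(m,\rho)=\Phi\big((m_{3-t}-\rho m_t)/\sqrt{1-\rho^2}\big)$, $t=1,2$, and
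$$\chi(m,\rho)=y_1y_2-\Phi_2(m_1,m_2;\rho)-\sum_{t=1}^2k_t(m,\rho)\{y_t-\Phi(m_t)\}.$$
With $\hat m=(\bar z_1'\hat\gamma,\bar z_2'\hat\gamma)$, let $\hat\rho$ minimize $|\mathbb E_n\chi(\hat m,\rho)|$ over $[1/(1+L),L/(1+L)]$. Set
$$\hat\tau=\hat\rho/(1-\hat\rho),\qquad(\hat\beta^{(0)\prime},\hat\phi')'=\sqrt{1+\hat\tau}\,\hat\gamma.$$

For a trial value $\beta$ let $\hat u_i=(v_{i,t}'\beta+z_i'\hat\phi)_{t\le T}$ and define
$$\psi_i=\psi_{y_i}(\hat u_i,\hat\tau),\qquad A_i=A(\hat u_i,\hat\tau),\qquad G_i=\sum_tB_t(\hat u_i,\hat\tau)v_{i,t}.\tag{4}$$

*Steps $l=1,\dots,r-1$.* On fold $l$ evaluate (4) at $\beta=\hat\beta^{(l-1)}$ and compute the linear Lasso
$$\hat\beta^{(l)}\in\arg\min_b\ \tfrac12\mathbb E_n\big\{\psi_i-G_i'(b-\hat\beta^{(l-1)})\big\}^2+\mu\|b\|_1 .$$
Finally put $\hat\beta=\hat\beta^{(r-1)}$.

**Theorem 1.** *Under A1–A4,*
$$\|\hat\beta-\beta^*\|=O_p(\eta_1+\eta^r),\qquad\lambda\|\hat\beta-\beta^*\|_1=O_p\big((\eta_1+\eta^r)^2\big).$$

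The term $\eta_1$ is the usual Lasso rate when $\phi^*$ is known. It is attained as soon as $s\log\tilde p\le N^{1-1/r}$, although $\phi^*$ is only estimated at the rate $\eta$.

## 4. UNIFORMLY VALID CONFIDENCE BANDS

**4.1. Constructing the weights.** On fold $r$ evaluate (4) at $\beta=\hat\beta$. We estimate $\beta_j^*$ by adding a weighted average of the $\psi_i$ to $\hat\beta_j$.

The leading bias of $\psi_i$ is $A_i\{z_i'(\phi^*-\hat\phi)\}^r/r!$. It cannot be removed for one individual, but it can be made to cancel across individuals. Since $\phi^*-\hat\phi$ is unknown, we ask for cancellation in all approximately sparse directions.

Let $\Lambda=\log N$. Fix a smooth odd function $g$ with $0\le g'\le1$ that is the identity on $[-1,1]$ and is constant on $[2,\infty)$. The truncated power $g_k(u)=\{\Lambda g(u/\Lambda)\}^k$ equals $u^k$ for $|u|\le\Lambda$. For $\omega\in\mathbb R^n$ define
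$$I(\omega)=\max_{1\le k\le r}\ \sup_{h\in\mathcal H}\frac{|\mathbb E_n\omega_iA_ig_k(z_i'h)|}{\|h\|_1},\qquad\mathcal H=\{h\ne0:\|h\|\le1,\ \lambda\|h\|_1\le\Lambda^{-3r}\}.$$
Let $\hat\omega$ be the minimizer of smallest norm of the convex function
$$(\mathbb E_n\omega_i^4)^{1/4}+\lambda^{-1}\|\mathbb E_n\omega_iG_i-e_j\|_\infty+\lambda^{-1}I(\omega).\tag{5}$$
The weights do not use the outcomes in fold $r$. With $\sigma_i^2=\sum_y\psi_y(\hat u_i,\hat\tau)^2F_y(\hat u_i,\hat\tau)$, put
$$\hat b_j=\hat\beta_j+\mathbb E_n\hat\omega_i\psi_i,\qquad\hat V_j=\mathbb E_n\hat\omega_i^2\sigma_i^2 .$$
None of the steps uses $s$ or $s_1$.

**4.2. Confidence bands.**

**Theorem 2.** *Let A1–A4 hold.*

*(a) One has $c\le\hat V_j\le C$ whp, and*
$$\hat b_j-\beta_j^*=(\hat V_j/n)^{1/2}Z_j+O_p(\eta_1\eta+\eta^{r+1}),\qquad Z_j\overset d\to N(0,1).\tag{6}$$
*Consequently, if*
$$s_1s\log^2\tilde p=o(N)\qquad\text{and}\qquad s\log\tilde p=o(N^{1-2^{-T}}),\tag{7}$$
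*then*
$$\sup_{P\in\mathcal P}\ \max_{j\le p}\ \sup_{q\in\mathbb R}\Big|P\Big(\sqrt{n/\hat V_j}\,(\hat b_j-\beta_j^*)\le q\Big)-\Phi(q)\Big|\to0 .$$

*(b) If the term $I(\omega)$ is omitted from (5), the same conclusions hold with $\eta^r$ in place of $\eta^{r+1}$ in (6), and $N^{1-1/r}$ in place of $N^{1-2^{-T}}$ in (7).*

Under (7) the usual normal intervals therefore have uniformly correct asymptotic coverage and length of order $N^{-1/2}$.

If $s_1=s$, condition (7) is the classical requirement $s\log\tilde p=o(\sqrt N)$. The gain arises when few regressors affect the outcome directly while many are correlated with the individual effect. Under weak sparsity the second part of (7) reads
$$R\sqrt{\log\tilde p}=o(N^{1/2-2^{-T}}).$$
For larger $T$ this approaches the condition $R\sqrt{\log\tilde p}=o(N^{1/2})$ under which the Lasso is known to be consistent.

The estimator in (b) requires only convex programs of polynomial size and one-dimensional numerical problems. We know of no efficient way to evaluate $I(\omega)$, and Theorem 4 suggests that there is none.

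## 5. LOWER BOUNDS

**Theorem 3.** *Let $p\ge N\vee s^{2+\kappa}$ and let $L$ exceed a constant depending only on $T$. There is $c>0$ such that, for all large $N$ and every estimator $\tilde b$, the following hold.*

*(a) For every $j\le p$,*
$$\sup_{P\in\mathcal P}P\big(|\tilde b-\beta_j^*|\ge c(N^{-1/2}+\eta^{r+1})\big)\ge1/4 .$$

*(b) If there is at least one time invariant regressor, then*
$$\sup_{P\in\mathcal P}P\big(|\tilde b-\theta_1^*|\ge c\eta^2\big)\ge1/4,$$
*and the same holds with $\tau^*$ in place of $\theta_1^*$.*

Theorems 2 and 3 together give our main result.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $s_1\log p\le N^{2^{-T}}$. Then the minimax rate in probability for $\beta_j^*$ over $\mathcal P$ is*
$$N^{-1/2}+(s\log p/N)^{2^{T-1}},$$
*and $\hat b_j$ attains it. In particular, a uniformly root-$N$ consistent estimator exists if and only if $s\log p=O(N^{1-2^{-T}})$.*

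The distributions used for Theorem 3(a) satisfy both $\|\phi^*\|_0\le s$ and $\|\phi^*\|_1\le s\lambda$. The rate is therefore the same under exact and under weak sparsity. It is a worst case over covariate distributions: the least favourable ones keep $x$ away from the zeros of $A$, and particular designs may be easier.

If $j\ne1$, part (a) is to be read with $s_1\ge2$, since A3 and $s_1=1$ force $\beta_j^*=0$. The same convention applies to Corollary 1 and Theorem 4.

Part (a) uses little about the probit. For any link with values in $(0,1)$ and bounded derivatives of all orders, its proof applies once $A(u,1)\ne0$ for some $u$. Otherwise, for each $u$, the analytic functions $a\mapsto F_y(u+a\iota,1)$ have a vanishing Wronskian and are linearly dependent. Gaussian convolution is injective, so some non-zero function of $y$ then has mean zero for every value of the individual effect. The lower bound thus holds for every such link unless it admits fixed effects moment conditions in the sense of Bonhomme (2012), as the logit does.

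Our last result concerns the gap between the two parts of Theorem 2.

**Theorem 4.** *Under the conditions of Theorem 3, fix $j$. There are $P_0\in\mathcal P$ and a finite family $\{P_S\}\subset\mathcal P$, in which $\beta_j^*$ exceeds its value under $P_0$ by $c\eta^r$, with the following property. Let $\bar E$ denote expectation under the average of the sampling distributions $P_S^{\otimes N}$. Uniformly over polynomials $f$ in the data of degree at most $s^{3/2}/\sqrt N$,*
$$|\bar Ef-E_0f|\le o(1)\sqrt{\operatorname{Var}_0(f)} .$$

When $s\log p\ge N^{1-1/r}$, the permitted degree is at least $\sqrt N/(\log p)^{3/2}$. An estimator with error $o_p(\eta^r)$ would distinguish the two hypotheses. Theorem 4 is an unconditional statement about polynomials. Reading it as a limit on all efficient algorithms relies on the low-degree heuristic (Kunisky et al., 2019).

## 6. CONCLUSION

In the correlated random effects probit with sufficiently sparse slopes, root-$N$ estimation is possible exactly up to $s\log p\asymp N^{1-2^{-T}}$. Each additional period halves the distance of the exponent from one. Orthogonalization within individuals raises the error of the device to the power $2^T-1$, and balancing across individuals adds one more power. Time invariant regressors do not share in this gain.

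We have not determined the minimax rate when $s_1$ is large, nor the smallest attainable variance. The sample splitting was chosen to simplify the proofs, and finite sample performance remains to be studied.

## 7. APPENDIX

When working on a fold we condition on all earlier folds, and $E$ denotes the corresponding expectation. We use two standard facts about i.i.d. vectors $X_i$ of dimension at most $C\tilde p$.

**(F1)** If the coordinates of $X$ have bounded subexponential norms, then $\|(\mathbb E_n-E)X\|_\infty\le C\lambda$ whp.

**(F2)** If $X'h$ has bounded subgaussian norm for all unit $h$, then for each fixed $c>0$ there is $C$ such that, whp,
$$|(\mathbb E_n-E)(X'h)^2|\le c\|h\|^2+C\lambda^2\|h\|_1^2\quad\text{for all }h.$$

Fact (F1) is Bernstein's inequality with a union bound. For (F2), Bernstein's inequality and a net control vectors with a small multiple of $\lambda^{-2}$ non-zero entries. One then applies Lemma 12 in the supplement to Loh and Wainwright (2012): if $|h'Mh|\le\delta$ for all $2k$-sparse unit vectors, then $|h'Mh|\le27\delta(\|h\|^2+\|h\|_1^2/k)$ for all $h$.

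### 7.1. The moment function

*Proof of Lemma 1.* By analyticity it suffices to prove independence on $\mathbb R^T$. Identify $y$ with $S=\{t:y_t=0\}$ and put
$$\nu_S(u)=-\frac{\sum_{t\in S}u_t}{1+|S|\tau}.$$
These are $r+1$ different linear forms, and $u_t+\tau\nu_S>0$ for all $t,S$ at $u=\iota$. Hence there is a non-empty open set $\mathcal U$ on which these inequalities hold and the $\nu_S$ take distinct values. Fix $u\in\mathcal U$. We evaluate all functions at $Ku$ and let $K\to\infty$.

*Step 1: asymptotics.* Let $E_y$ denote expectation over $a$ under the density proportional to
$$e^{-a^2/(2\tau)}\prod_t\Phi\big((2y_t-1)(Ku_t+a)\big).$$
Let $\mathrm{He}_k$ be the monic Hermite polynomials. Differentiating under the integral, after shifting $a$ in the case of $D$, gives
$$\frac{D^kF_y}{F_y}=\tau^{-k/2}E_y\mathrm{He}_k(a/\sqrt\tau),\qquad\frac{\partial_tF_y}{F_y}=(2y_t-1)E_y\frac{\Phi'}{\Phi}\big((2y_t-1)(Ku_t+a)\big).$$

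Write $m_+$ and $m_-$ for positive and negative parts. Since $-\log\Phi(m)=m_-^2/2+O(\log(2+|m|))$, the density of $\alpha=a/K$ is proportional to $\exp\{-K^2J_S(\alpha)+O(\log(2+K+K|\alpha|))\}$, where
$$J_S(\alpha)=\frac{\alpha^2}{2\tau}+\frac12\sum_{t\in S}(u_t+\alpha)_+^2+\frac12\sum_{t\notin S}(u_t+\alpha)_-^2 .$$
This function is strongly convex, and its derivative vanishes at $\tau\nu_S$ because $u\in\mathcal U$. So $a/K\to\tau\nu_S$, with all moments. Using also $(\Phi'/\Phi)(m)=m_-+O(1)$, we get
$$\frac{D^kF_y}{F_y}=K^k\{\nu_S^k+o(1)\},\qquad\frac{\partial_tF_y}{F_y}=K\{-1_{\{t\in S\}}(u_t+\tau\nu_S)+o(1)\}.$$

After rescaling rows and columns, $A$ therefore converges to a non-zero Vandermonde determinant. Replacing the last column of a Vandermonde determinant multiplies it by the divided difference of the new column. Hence
$$\frac{B_t}{A}(Ku)=K^{1-r}\{C_t(u)+o(1)\},\qquad C_t(u)=-\sum_{S\ni t}\frac{u_t+\tau\nu_S}{\prod_{S'\ne S}(\nu_S-\nu_{S'})}.\tag{8}$$

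*Step 2: a pole.* We claim that $\nu_S-\nu_{S'}$ is a non-zero multiple of $u_1+u_2$ only for the pair $\{1,2\},\emptyset$.

Suppose first that some $t\ge3$ belongs to $S\cup S'$. Its coefficient must vanish, so $t\in S\cap S'$ and $|S|=|S'|$. The coefficients of $\nu_S-\nu_{S'}$ then sum to zero, which is impossible. So $S,S'\subset\{1,2\}$. For every pair of such sets other than the stated one, the two coefficients have opposite signs or one of them is zero. This proves the claim.

Let $l_1,\dots,l_T$ be polynomials. Multiply $\sum_tl_tC_t$ by $u_1+u_2$ and evaluate at a generic point of the hyperplane $u_1+u_2=0$. Only the term $S=\{1,2\}$ survives, and it is a non-zero multiple of $(l_1-l_2)u_1$.

It follows that the rational function $\sum_tu_tC_t$ is not identically zero. Also, $\sum_tq_tC_t\equiv0$ for constants $q_t$ forces $q_1=q_2$, and by symmetry all $q_t$ are then equal.

*Step 3: conclusion.* Suppose $q_0\sum_tu_tB_t+\sum_tq_tB_t=AP$, where $q_T=0$ and $P$ is a polynomial. By (8),
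$$P(Ku)=q_0K^{2-r}\Big\{\sum_tu_tC_t+o(1)\Big\}+K^{1-r}\Big\{\sum_tq_tC_t+o(1)\Big\}.$$
This tends to zero because $r\ge3$. So $P$ vanishes on every ray through $\mathcal U$, and $P=0$. Step 2 now gives first $q_0=0$ and then $q_1=\dots=q_T=0$. $\square$

### 7.2. The oracle bound

**Lemma 2.** *One has $|\hat\tau-\tau^*|=O_p(\eta^2+N^{-1/2})$. There is a constant $C_1$ such that, whp,*
$$\|\hat\beta^{(0)}-\beta^*\|+\|\hat\phi-\phi^*\|\le C_1\eta,\qquad\lambda\|\hat\phi-\phi^*\|_1\le C_1\eta^2 .$$

*Proof.* The bound for $\hat\gamma$ follows the restricted strong convexity argument of Negahban et al. (2012).

For $h=(h_\beta',h_\phi')'$ we have $\bar z_t'h=z'(h_\phi+M_th_\beta)$, where $M_t$ places $h_\beta$ in the block of $v_t$. Since $\|(M_1-M_2)h_\beta\|=\sqrt2\|h_\beta\|$, A2 gives $\sum_tE(\bar z_t'h)^2\ge c\|h\|^2$.

Let $\mathcal E(h)$ be the pooled loss at $\gamma^*+h$ minus its first order expansion at $\gamma^*$. The function $-\log\Phi$ has a positive continuous second derivative. So for fixed $K$ there is $c_K>0$ such that, for $0<\|h\|\le1/K$,
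$$\mathcal E(h)\ge c_K\|h\|^2\,\mathbb E_n\sum_t1\{|\bar z_t'\gamma^*|\le K\}\min\{(\bar z_t'h/\|h\|)^2,K^2\}.$$
By A2 the last average has expectation at least $c$ if $K$ is large. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), it deviates from its expectation by $O_p(\eta)$ uniformly over $\|h\|_1\le10\sqrt s\|h\|$. Hence, whp, $\mathcal E(h)\ge c\|h\|^2$ for all such $h$ with $\|h\|\le1/K$.

The gradient of the loss at $\gamma^*$ is an average of centred vectors with subexponential coordinates. By (F1) its sup-norm is at most $\mu/2$ whp. By A4 there is a set $J$ with $|J|\le2s$ and $\|\gamma^*_{J^c}\|_1\le s\lambda$. Convexity then gives, for every $h$ on the segment from $0$ to $\hat\gamma-\gamma^*$,
$$\mathcal E(h)+\tfrac\mu2\|h\|_1\le2\mu\big(\sqrt{2s}\|h\|+s\lambda\big).\tag{9}$$
Suppose the segment contains $h$ with $\|h\|=M\eta$ for a constant $M\ge1$. The right side of (9) is then at most $5\mu\sqrt s\|h\|$. So $\|h\|_1\le10\sqrt s\|h\|$ and $c\|h\|\le5C_0\eta$, which is impossible for large $M$. Together with (9) this shows that, whp,
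$$\|\hat\gamma-\gamma^*\|\le C\eta,\qquad\lambda\|\hat\gamma-\gamma^*\|_1\le C\eta^2 .\tag{10}$$

Now let $m^*=(\bar z_1'\gamma^*,\bar z_2'\gamma^*)$ and $\rho^*=\tau^*/(1+\tau^*)$. By (10) and (F2), $\mathbb E_n\|\hat m-m^*\|^2=O_p(\eta^2)$. Since $\partial\Phi_2/\partial m_t=\Phi'(m_t)k_t$,
$$\nabla_m\chi=-\sum_t\nabla_mk_t\,\{y_t-\Phi(m_t)\}.$$
Both $\chi$ and $\nabla_m\chi$ are bounded and have conditional mean zero at $(m^*,\rho^*)$. The Hessian in $m$ is bounded. Taylor's theorem, (F1) and (10) give
$$\mathbb E_n\chi(\hat m,\rho^*)=O_p(N^{-1/2}+\eta^2).$$

Next,
$$\partial_\rho\chi=-\partial_\rho\Phi_2-\sum_t\partial_\rho k_t\{y_t-\Phi(m_t)\},$$
where $\partial_\rho\Phi_2$ is the bivariate normal density. On the permitted interval for $\rho$, the derivative of $\partial_\rho\chi$ in $m$ is $O(1+\|m\|)$, and its derivative in $\rho$ is $O(1+\|m\|^2)$. The Cauchy–Schwarz inequality and the uniform law of large numbers give
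$$\mathbb E_n\partial_\rho\chi(\hat m,\rho)=-E\,\partial_\rho\Phi_2(m^*;\rho)+o_p(1)$$
uniformly in $\rho$. The right side is at most $-c$ whp. Therefore $|\hat\rho-\rho^*|\le2|\mathbb E_n\chi(\hat m,\rho^*)|/c$ whp, which proves the claim for $\hat\tau$.

In particular $|\hat\tau-\tau^*|=o_p(\eta)$. The remaining claims follow from (10), $\|\gamma^*\|\le C$ and $\|\gamma^*\|_1\le C\sqrt s$. $\square$

**Lemma 3.** *Evaluate (4) at a value $\beta$ computed from earlier folds. Put*
$$\Delta_i=(v_{i,t}'(\beta^*-\beta))_{t\le T},\qquad f_i=z_i'(\phi^*-\hat\phi),\qquad d=\tau^*-\hat\tau.$$
*Then*
$$E(\psi_i\mid z_i)=G_i'(\beta^*-\beta)+A_iH_i+R_i,\qquad H_i=\sum_{k=0}^{(r-1)/2}\frac{d^kf_i^{\,r-2k}}{2^kk!\,(r-2k)!}.\tag{11}$$
*If $\|\beta-\beta^*\|=O_p(\delta)$ with $\delta=O(\eta)$, then*
$$(\mathbb E_nH_i^2)^{1/2}=O_p(\eta_1\eta+\eta^r),\qquad(\mathbb E_nR_i^2)^{1/2}=O_p(\delta\eta+\eta_1\eta+\eta^{r+1}).$$

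*Proof.* The left side of (11) is $\psi(\hat u,\hat\tau)'F(\hat u+\Delta+f\iota,\hat\tau+d)$. First,
$$F(\hat u+\Delta+f\iota,\hat\tau+d)=F(\hat u+f\iota,\hat\tau+d)+\sum_t\Delta_t\partial_tF(\hat u,\hat\tau)+O\big(\|\Delta\|(\|\Delta\|+|f|+|d|)\big).$$
Expand $F(\hat u+f\iota,\hat\tau+d)$ in $d$ to order $(r-1)/2$, using $\partial_\tau=D^2/2$. Then expand the coefficient of $d^k$ in $f$ to order $r-2k$. By (3), multiplication by $\psi'$ removes every term of this expansion except those containing $D^rF$. This gives (11), and Young's inequality gives
$$|R|\le C\big\{\|\Delta\|(\|\Delta\|+|f|+|d|)+|f|^{r+1}+|d|^{(r+1)/2}\big\}.$$

By A2, for each fixed $q$ the conditional $L^q$-norms of $\Delta$ and $f$ are $O_p(\delta)$ and $O_p(\eta)$. By Lemma 2, $|d|=O_p(\eta^2+\eta_1)$. Since $r-2k\ge1$ in $H_i$ and $(r+1)/2\ge2$, Markov's inequality gives both bounds. $\square$

**Lemma 4.** *Evaluate (4) at a value $\beta$ computed from earlier folds, and suppose that $\|\beta-\beta^*\|+\|\hat\phi-\phi^*\|$ is below a small constant. Then $E(G'h)^2\ge c\|h\|^2$ for all $h$. For each $j$ there is a function $\omega^*$ of $z$, with subgaussian norm at most $C$, such that*
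$$E\omega^*G=e_j,\qquad E\omega^*A(\hat u,\hat\tau)(z'h)^k=0\quad\text{for all }h\text{ and }0\le k\le r.\tag{12}$$

*Proof.* Let $\hat\phi_x$ be the block of $\hat\phi$ belonging to $x$. Then $\hat u=Mx+\tilde u$, where $M=\beta_1I_T+\iota\hat\phi_x'$ and $\tilde u$ is a subgaussian function of $\tilde z$. By A3 b), the eigenvalues $\beta_1$ and $\beta_1+\iota'\hat\phi_x$ of $M$ are at least $1/(2L)$ in absolute value.

For $h\in\mathbb R^p$ put $q_t=\sum_{k\ge2}v_{t,k}h_k$, which is a function of $\tilde z$. By (3),
$$G'h=h_1\sum_tx_tB_t+\sum_{t<T}(q_t-q_T)B_t,\qquad\sum_tx_tB_t=\beta_1^{-1}\sum_t(\hat u_t-\tilde u_t)B_t .$$
Let $\mathcal A=\{\|\tilde u\|\le K\}$. By A2 and the Cauchy–Schwarz inequality we can fix $K$ so large that
$$E\,1_{\mathcal A}\{h_1^2+(q_1-q_T)^2\}\ge c\|h\|^2\quad\text{for all }h.\tag{13}$$

For fixed $\tilde z$ consider the following functions of $x\in Q$: the function $\sum_tx_tB_t$, the functions $B_1,\dots,B_{T-1}$, and $A$ times each monomial of degree at most $r$. Since $x\mapsto\hat u$ is an affine bijection, Lemma 1 shows that they are linearly independent.

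Their Gram matrix in $L^2(Q,dx)$ is continuous in $\beta_1,\hat\phi_x,\tilde u,\hat\tau$ and the centre of $Q$. On $\mathcal A$ these range over a compact set on which $M$ is invertible. The smallest eigenvalue of the Gram matrix is therefore at least $c$ on $\mathcal A$.

Let $\tilde G$ be the residual from projecting each coordinate of $G$, in $L^2(Q,dx)$, on $A$ times the polynomials of degree at most $r$. On $\mathcal A$ we obtain
$$\int_Q(\tilde G'h)^2dx\ge c\{h_1^2+(q_1-q_T)^2\},\qquad\sup_{x\in Q}|\tilde G'h|\le C(|h_1|+\|q\|).\tag{14}$$
By (13) and (14), the matrix $\Omega=E\,1_{\mathcal A}\int_Q\tilde G\tilde G'dx$ has smallest eigenvalue at least $c$. By A3 a), $E(G'h)^2\ge h'\Omega h/L$, which is the first claim.

Define
$$\omega^*=\frac{1_{\mathcal A}\,1\{x\in Q\}}{\pi(x\mid\tilde z)}\,\tilde G'\Omega^{-1}e_j .$$
It is subgaussian by (14), A2 and A3 a). Since $\int_QG\tilde G'dx=\int_Q\tilde G\tilde G'dx$, we have $E\omega^*G=e_j$. Given $\tilde z$, the function $(z'h)^k$ is a polynomial of degree at most $r$ in $x$. This gives the second part of (12). $\square$

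*Proof of Theorem 1.* We show by induction that $\|\hat\beta^{(l)}-\beta^*\|=O_p(\eta_1+\eta^{l+1})$ for $l\le r-1$. The case $l=0$ is Lemma 2.

At step $l\ge1$ put $h=\hat\beta^{(l)}-\beta^*$, $\bar\psi_i=\psi_i-E(\psi_i\mid z_i)$ and $\zeta_i=A_iH_i+R_i$. By Lemma 3 the residual of the Lasso regression at $b=\beta^*$ is $\bar\psi_i+\zeta_i$, and
$$(\mathbb E_n\zeta^2)^{1/2}=O_p(\eta_1+\eta^{l+1}).$$
The variable $\bar\psi$ is bounded and $G$ is a subgaussian vector. So $\|\mathbb E_n\bar\psi G\|_\infty\le\mu/2$ whp by (F1). Compare the objective at $\hat\beta^{(l)}$ and at $\beta^*$, and use $\zeta G'h\le\zeta^2+(G'h)^2/4$. This gives
$$\tfrac14\mathbb E_n(G'h)^2+\tfrac\mu2\|h\|_1\le W:=\mathbb E_n\zeta^2+2\mu\sqrt{s_1}\|h\| .$$

By Lemma 4 and (F2), whp,
$$c\|h\|^2\le\mathbb E_n(G'h)^2+C\lambda^2\|h\|_1^2\le4W+CW^2.$$
Here $W^2\le2(\mathbb E_n\zeta^2)^2+C\eta_1^2\|h\|^2$, and the last term can be absorbed on the left because $\eta_1\to0$. Hence, whp, both $\|h\|^2$ and $\lambda\|h\|_1$ are at most $C(\mathbb E_n\zeta^2+\eta_1^2)$. This completes the induction, and the case $l=r-1$ gives the theorem. $\square$

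### 7.3. Uniform inference

**Lemma 5.** *Let $\varpi$ be a function of $z$ with bounded subgaussian norm, and let $1\le k\le r$. Put $Z(h)=(\mathbb E_n-E)\varpi g_k(z'h)$. Then, whp, $|Z(h)|\le C\lambda\|h\|_1$ for all $h\in\mathcal H$.*

*Proof.* We have
$$g_k(0)=0,\qquad|g_k'(u)|\le k\min(|u|,2\Lambda)^{k-1},\qquad|g_k''|\le C\Lambda^{r-2}.$$
We work on the event that (F2) holds for $z$ and $\max_i|\varpi_i|\le\Lambda$, which occurs whp. Let $m_*$ be the largest power of two with $m_*\lambda^2\le\Lambda^{-2r}$.

*Step 1: sparse gradients.* We claim that, whp, for all $m\le2m_*$,
$$|\nabla Z(h)'\tilde h|\le C\lambda\sqrt m\,\|\tilde h\|\tag{15}$$
whenever $\|h\|\le1$ and $h,\tilde h$ are supported on a common set of size $m$.

For fixed $h,\tilde h$ in the unit ball, let $X=\varpi g_k'(z'h)z'\tilde h$. Bounding all but two factors $g_k'$ by their supremum gives
$$E|X|^q\le q!\,C^q\Lambda^{(r-1)(q-2)},\qquad q\ge2.$$
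By Bernstein's inequality, with probability at least $1-2e^{-b}$,
$$|(\mathbb E_n-E)X|\le C\big(\sqrt{b/n}+\Lambda^{r-1}b/n\big).$$
Take $b=C'm\log\tilde p$. The bound is then at most $C\lambda\sqrt m$, by the choice of $m_*$.

For large $C'$ a union bound covers all $m$, all supports of size $m$, and $N^{-1}$-nets for $h$ and $\tilde h$. By (F2) and the bounds on $g_k'$ and $g_k''$, passing from the nets to all points costs at most $C\Lambda^r/N\le\lambda$. This proves (15).

*Step 2: the large coordinates.* Fix $h\in\mathcal H$. Let $|h|_{(m)}$ be its $m$th largest absolute entry, and let $h^{[m]}$ retain its $m$ largest entries, padding $h$ with zeros if necessary. Integrating (15) along segments gives $|Z(h^{[1]})|\le C\lambda|h|_{(1)}$ and
$$|Z(h^{[2m]})-Z(h^{[m]})|\le C\lambda\,m|h|_{(m)},\qquad m=1,2,4,\dots,m_*/2 .$$
The sum of $m|h|_{(m)}$ over powers of two is at most $2\|h\|_1$. So $|Z(h^{[m_*]})|\le C\lambda\|h\|_1$.

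*Step 3: the remaining coordinates.* Split $\tilde h=h-h^{[m_*]}$ into consecutive blocks of size $m_*$, in decreasing order of magnitude. Their Euclidean norms sum to at most $\|h\|_1/\sqrt{m_*}$. By (15),
$$|\nabla Z(h^{[m_*]})'\tilde h|\le C\lambda\|h\|_1.$$
By (F2), the second order Taylor remainder of $Z$ between $h^{[m_*]}$ and $h$ is at most
$$C\Lambda^{r-1}\big(\|\tilde h\|^2+\lambda^2\|\tilde h\|_1^2\big)\le C\Lambda^{3r-1}\lambda^2\|h\|_1^2\le C\lambda\|h\|_1 .$$
The last step uses $h\in\mathcal H$. $\square$

*Proof of Theorem 2.* *Step 1: the value of (5).* By Theorem 1 and Lemma 2, Lemma 4 applies whp. Consider the weights $\omega_i^*=\omega^*(z_i)$. The first two terms of (5) are at most $C$ whp, by Chebyshev's inequality and (F1).

By (12) and Hölder's inequality, for $h\in\mathcal H$,
$$|E\omega^*Ag_k(z'h)|\le CE|\omega^*||z'h|^k1\{|z'h|>\Lambda\}\le C\|h\|e^{-c\Lambda^2}\le\lambda\|h\|_1 .$$
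Lemma 5 with $\varpi=\omega^*A$ now gives $I(\omega^*)\le C\lambda$ whp. Since $\hat\omega$ minimizes (5), whp
$$\mathbb E_n\hat\omega^4\le C,\qquad\|\mathbb E_n\hat\omega G-e_j\|_\infty\le C\lambda,\qquad I(\hat\omega)\le C\lambda .\tag{16}$$

*Step 2: the bias.* By (11),
$$\hat b_j-\beta_j^*=\mathbb E_n\hat\omega\bar\psi+(\mathbb E_n\hat\omega G-e_j)'(\beta^*-\hat\beta)+\mathbb E_n\hat\omega R+\mathbb E_n\hat\omega AH .\tag{17}$$
The second term is $O_p((\eta_1+\eta^r)^2)$ by (16) and Theorem 1. The third is $O_p(\eta_1\eta+\eta^{r+1})$ by the Cauchy–Schwarz inequality and Lemma 3 with $\delta=\eta_1+\eta^r$.

For the fourth term let $h=(\phi^*-\hat\phi)/(C_1\eta)$. By Lemma 2, whp $\|h\|\le1$ and $\lambda\|h\|_1\le\eta\le\Lambda^{-3r}$. Since $h$ is independent of fold $r$, also $\max_i|z_i'h|\le\Lambda$ whp. Then, for $1\le k\le r$,
$$|\mathbb E_n\hat\omega Af^k|=(C_1\eta)^k|\mathbb E_n\hat\omega Ag_k(z'h)|\le(C_1\eta)^kI(\hat\omega)\|h\|_1\le C\eta^{k+1}.$$
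With $|d|=O_p(\eta^2+\eta_1)$, this gives $\mathbb E_n\hat\omega AH=O_p(\eta_1\eta+\eta^{r+1})$.

*Step 3: the leading term.* By (16), $\hat V_j\le C$ whp. For the lower bound note that $\sum_y(\partial_tF_y)^2/F_y\le1$. Indeed, the Fisher information for $u_t$ in $y$ is at most that in $u_t+\epsilon_t$. The Cauchy–Schwarz inequality then gives $|B_t(\hat u_i,\hat\tau)|\le\sigma_i$. So, by (16),
$$1-C\lambda\le\mathbb E_n\hat\omega_iG_{i,j}\le\hat V_j^{1/2}\Big\{\mathbb E_n\Big(\sum_t|v_{i,t,j}|\Big)^2\Big\}^{1/2}.$$
Hence $\hat V_j\ge c$ whp.

Let $V_j=\mathbb E_n\hat\omega_i^2\operatorname{Var}(\psi_i\mid z_i)$. Since $\psi$ is bounded, $\psi'F=0$ and $F$ is Lipschitz,
$$|\operatorname{Var}(\psi_i\mid z_i)-\sigma_i^2|\le C(\|\Delta_i\|+|f_i|+|d|).$$
By (16), $V_j-\hat V_j=O_p(\eta)$.

Given the earlier folds and the covariates of fold $r$, the weights are fixed and the $\bar\psi_i$ are independent, centred and bounded. The Berry–Esseen bound for $\sqrt{n/V_j}\,\mathbb E_n\hat\omega\bar\psi$ is therefore
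$$C\,\mathbb E_n|\hat\omega|^3/(\sqrt nV_j^{3/2})=O_p(N^{-1/2}).$$
So $Z_j=\sqrt{n/\hat V_j}\,\mathbb E_n\hat\omega\bar\psi$ converges in distribution to $N(0,1)$, which proves (6). Under (7) the remainder in (6) is $o_p(N^{-1/2})$. The sequences of distributions and coordinates were arbitrary, so part (a) follows.

For part (b), the first two bounds in (16) still hold. The last term of (17) is $O_p(\eta_1\eta+\eta^r)$ by the Cauchy–Schwarz inequality and Lemma 3. The rest of the proof is unchanged. $\square$

### 7.4. Lower bounds

*The null distribution.* By Lemma 1 there is a closed cube $Q_0$, depending only on $T$, on which $A(\cdot,1)\ne0$. Let $U=(v_{1,k})_{k\notin\{1,j\}}$ collect the first period values of the other time varying regressors. Its dimension is $p'\ge p-2$. Let $o$ denote all covariates except $U$.

Under $P_0$ let $x$ be uniform on $Q_0$, let $U\sim N(0,I_{p'})$, and let the remaining non-constant covariates be random signs, all independent. Set $\beta^*=e_1$, $\phi^*=0$ and $\tau^*=1$. Then $P_0\in\mathcal P$ for large $L$, and $U$ is independent of $(o,y)$.

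Put $\bar\eta=c_0\eta$, where $c_0\le1/2$ is chosen below. Constants $C$ in this subsection do not depend on $c_0$. For $S\subset\{1,\dots,p'\}$ with $|S|=s$, let $h_S=1_S/\sqrt s$ and $\xi=h_S'U$.

**Lemma 6.** *There is $c_2\in(0,1]$ such that the following holds for large $N$ and $0<\delta\le c_2\bar\eta^r$. For each $S$ there is $P_S\in\mathcal P$ with $\beta^*=e_1+\delta e_j$ and $dP_S/dP_0=\ell(o,y,h_S'U)$, where $\ell$ does not depend on $S$ and*
$$\int\ell(o,y,\xi)\,d\Phi(\xi)=1\quad\text{for all }(o,y).\tag{18}$$
*Moreover $\ell=1+b(o,\xi)+O(\bar\eta(1+|\xi|))$ for a function $b$ satisfying*
$$|b|\le C\delta/\bar\eta^r,\qquad\Big|\int\mathrm{He}_k(\xi)\,b(o,\xi)\,d\Phi(\xi)\Big|\le C\delta/\bar\eta^2\quad(k=1,2).$$

*Proof.* Choose bounded functions $\varphi_1,\dots,\varphi_r$ with
$$\int\xi^k\varphi_m(\xi)\,d\Phi(\xi)=m!\,1\{k=m\},\qquad0\le k\le r.$$
Polynomials of degree at most $r$ times the indicator of $[-1,1]$ will do. Let $u^\delta=x+\delta(v_{t,j})_{t\le T}$. By Taylor's theorem,
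$$W_m(o):=\int F(u^\delta+\bar\eta\xi\iota,1-\bar\eta^2)\,\varphi_m(\xi)\,d\Phi(\xi)=\bar\eta^m\{D^mF(x,1)+O(\bar\eta)\}.$$

The entries of each $W_m$ sum to zero. Since $A\ne0$ on $Q_0$, the vectors $DF(x,1),\dots,D^rF(x,1)$ form a uniformly well conditioned basis of the $r$-dimensional space of such vectors. For large $N$, so do the vectors $\bar\eta^{-m}W_m$. The vector $F(x,1)-F(u^\delta,1)$ lies in this space and is $O(\delta)$. Hence there are coefficients $q_m(o)$ with
$$\sum_{m=1}^rq_m(o)W_m(o)=F(x,1)-F(u^\delta,1),\qquad|q_m|\le C\delta/\bar\eta^m.\tag{19}$$

Let $b=\sum_mq_m(o)\varphi_m(\xi)$. It has the stated bounds, $\int b\,d\Phi=0$, and $|b|\le1/2$ if $c_2$ is small.

Under $P_S$ give the covariates the density $1+b(o,h_S'U)$ relative to their law under $P_0$. Take $\beta^*=e_1+\delta e_j$ and $\tau^*=1-\bar\eta^2$. Let $\phi^*$ equal $\bar\eta h_S$ on the block of $U$ and zero elsewhere.

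The covariate density ratio lies in $[1/2,3/2]$, and the conditional density of $x$ changes by at most a factor three. So A2 and A3 hold for large $L$. The vector $\phi^*$ has $s$ non-zero entries, each equal to $c_0\lambda$, so A4 holds.

The likelihood ratio is
$$\ell=(1+b)\,F_y(u^\delta+\bar\eta\xi\iota,1-\bar\eta^2)/F_y(x,1).$$
It has the stated expansion because $F_y(x,1)\ge c$ on $Q_0$. Since normal variances add,
$$\int F(u^\delta+\bar\eta\xi\iota,1-\bar\eta^2)\,d\Phi(\xi)=F(u^\delta,1).$$
Adding (19) to this identity gives (18). $\square$

For any square integrable $\ell$ satisfying (18), write
$$\ell=1+\sum_{k\ge1}\ell_k(o,y)\,\mathrm{He}_k(\xi)/\sqrt{k!},\qquad\alpha_k=E_0\ell_k^2,\qquad\mathcal G(t)=\Big(1+\sum_{k\ge1}\alpha_kt^k\Big)^N.$$
Let $\bar\ell$ be the likelihood ratio of the uniform mixture of the $P_S^{\otimes N}$ with respect to $P_0^{\otimes N}$. Let $J=|S\cap S'|$ for two independent uniformly drawn sets.

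For standard normal $\xi,\xi'$ with correlation $t$ one has $E\,\mathrm{He}_k(\xi)\mathrm{He}_m(\xi')=k!\,t^k1\{k=m\}$. Therefore
$$E_0\bar\ell^2=E\,\mathcal G(J/s).\tag{20}$$

Exponential moments of a hypergeometric variable are bounded by the binomial ones (Hoeffding, 1963, Theorem 4). So $Ee^{tJ}\le\exp(s^2e^t/p')$. We also have $s^2/p\le p^{-\kappa/3}$. For any given $C$ and sufficiently small $c_0$, it follows that
$$E\exp\{J(Cc_0^2\log p+C)\}\to1 .\tag{21}$$

*Proof of Theorem 3.* (a) Apply Lemma 6 with $\delta=\bar\eta^{r+1}$. Then $\sum_k\alpha_k=E_0(\ell-1)^2\le C\bar\eta^2$. Since $N\bar\eta^2/s=c_0^2\log p$,
$$\mathcal G(J/s)\le\exp(Cc_0^2J\log p).$$
By (20) and (21), $E_0\bar\ell^2\to1$, so the total variation distance between the mixture and $P_0^{\otimes N}$ tends to zero. The two values of $\beta_j^*$ differ by $\delta$. Hence every estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$ under $P_0$ or under some $P_S$.

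For the term $N^{-1/2}$, compare $P_0$ with the distribution in which only $\beta_j^*$ is changed, by $c/\sqrt N$. The chi-square divergence for one individual is at most $Cc^2/N$. For small $c$ the total variation distance between the two samples is then below $1/2$. Taking the larger of the two separations proves (a).

(b) Take $j=1$ in the definition of $P_0$, and let $w_1\in\{-1,1\}$ be the first time invariant regressor. Under $P_S$ keep the law of $o$ and let $U\mid o\sim N(-\bar\eta w_1h_S,I_{p'})$. Set $\beta^*=e_1$, $\theta_1^*=\bar\eta^2$ and $\tau^*=1-\bar\eta^2$. Give $U$ the coefficient $\bar\eta h_S$ in $\phi^*$, and set the other entries of $\phi^*$ to zero.

The covariates are a linear transformation, close to the identity, of those under $P_0$, and $x$ remains independent of $\tilde z$. The sum in A4 is at most $c_0s+c_0^2s\lambda\le s$. So $P_S\in\mathcal P$.

Given $o$, the variable $\bar\eta^2w_1+\bar\eta\xi+a$ is standard normal under $P_S$. The likelihood ratio
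$$\ell=\exp(-\bar\eta w_1\xi-\bar\eta^2/2)\,\frac{F_y\big(x+(\bar\eta^2w_1+\bar\eta\xi)\iota,\,1-\bar\eta^2\big)}{F_y(x,1)}$$
therefore satisfies (18). Also $E_0(\ell-1)^2\le C\bar\eta^2$. The argument in (a) applies, and both $\theta_1^*$ and $\tau^*$ differ by $\bar\eta^2$ from their values under $P_0$. $\square$

*Proof of Corollary 1.* The condition on $s_1$ says that $\eta_1^{(r+1)/r}\le N^{-1/2}$. Young's inequality gives $\eta_1\eta\le N^{-1/2}+\eta^{r+1}$. So the upper bound (6) matches Theorem 3(a), and $\eta^{r+1}=(s\log p/N)^{2^{T-1}}$. $\square$

*Proof of Theorem 4.* Apply Lemma 6 with $\delta=c_2\bar\eta^r$. Since $r\ge3$, it gives $\alpha_1+\alpha_2\le C\bar\eta^2$ and $\sum_k\alpha_k\le C$. Hence
$$\mathcal G(t)\le\exp(CN\bar\eta^2t+CNt^3),\qquad0\le t\le1 .$$

Let $d_N=\lfloor s^{3/2}/\sqrt N\rfloor$. There is nothing to prove if $d_N=0$. Consider the functions that are polynomials of degree at most $d_N$ in $U_1,\dots,U_N$, with arbitrary square integrable functions of the other data as coefficients. Let $\bar\ell^{\le}$ be the projection of $\bar\ell$ on this space in $L^2(P_0^{\otimes N})$.

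Write $\mathcal G(t)=\sum_m\mathcal G_mt^m$, where $\mathcal G_m\ge0$. Collecting Hermite terms by total degree in the calculation leading to (20) gives
$$E_0(\bar\ell^{\le})^2=E\sum_{m\le d_N}\mathcal G_m(J/s)^m\le E\,e^J\,\mathcal G\big((J\wedge d_N)/s\big).$$
The inequality uses $(J/d_N)^{d_N}\le e^J$. Moreover,
$$N(J\wedge d_N)^3/s^3\le JNd_N^2/s^3\le J.$$
So $E_0(\bar\ell^{\le})^2\le E\exp\{J(Cc_0^2\log p+C)\}$, which tends to one by (21). As $E_0\bar\ell^{\le}=1$, we get $E_0(\bar\ell^{\le}-1)^2\to0$.

For every polynomial $f$ of degree at most $d_N$,
$$\bar Ef-E_0f=E_0\big[(\bar\ell^{\le}-1)(f-E_0f)\big].$$
The Cauchy–Schwarz inequality completes the proof. $\square$
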